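\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{pb}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\scal}{\mathcal{S}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ints}[2]{\llbracket #1,#2\rrbracket}

\begin{document}

\begin{frontmatter}

\title{A short proof of global stabilization with bounds on the feedback and its derivatives for integrator chains and skew-symmetric systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Laporte, Chaillet and Chitour proved that a chain of integrators can be globally stabilized by nested saturations while the control and its first $p$ time derivatives stay below prescribed positive bounds. The saturations may be any odd $C^p$ functions that have the sign of their argument, are linear near zero and are constant near $\pm\infty$. We give a short, self-contained proof of this theorem which requires no estimate of derivatives. For nested saturations with triangular gains, each time derivative of the control, seen as a function of the state, takes all its values on one compact set. It is therefore bounded, and a change of scale enforces the prescribed bounds. Another compactness argument proves the companion theorem of the same authors on controllable single-input skew-symmetric systems.
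\end{abstract}

\begin{keyword}
Global stabilization \sep Bounded controls \sep Rate saturation \sep Nested saturations \sep Multiple integrators \sep Oscillators.
\end{keyword}

\end{frontmatter}

\section{Introduction}

An actuator can deliver neither arbitrarily large nor arbitrarily fast signals, and a stabilizing feedback has to respect both limits. For linear time-invariant (LTI) plants, the effect of the first limit is well understood. Global stabilization by bounded feedback is possible exactly when the plant is stabilizable and has no eigenvalue in the open right half-plane \cite{SSY}. The feedback cannot always be a saturated linear law, as chains of three or more integrators show \cite{Fuller,SY}. Teel \cite{Teel} stabilized chains of any length by nesting saturations.

Limits on the rate of the control have been handled locally by matrix inequalities \cite{GTG}, semiglobally by gain scheduling or low gain \cite{LMF,SSS}, and globally by backstepping \cite{FP}. Laporte, Chaillet and Chitour \cite{LCC0,LCC} asked for a globally stabilizing static feedback whose magnitude and first $p$ time derivatives obey prescribed bounds. The main theorem of \cite{LCC} states that nested saturations achieve this for integrator chains. A second theorem treats controllable single-input skew-symmetric systems. The same authors later covered every LTI system that bounded feedback can stabilize \cite{LCC2}. That work uses a different feedback, so it does not contain the statement on nested saturations.

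In \cite{LCC0,LCC}, the derivatives of the control are bounded through Fa\`a di Bruno's formula. Three coupled families of estimates are propagated by a double induction, on the order of differentiation and on the depth of nesting. Their dependence on a tuning parameter is then tracked in order to make them small.

In this paper, we prove both theorems of \cite{LCC}, under their original hypotheses, without such estimates. For the integrator chain, take as coordinates the linear forms $y_1,\dots,y_n$ that enter the saturations, and assume that this change of variables is triangular. When $|y_i|$ is large, the $i$-th saturation hides $y_1,\dots,y_i$ from the control. The remaining coordinates then evolve autonomously, so $y_1,\dots,y_i$ are also hidden from every time derivative of the control. Each derivative thus takes all its values on a fixed cube, where it is bounded by continuity. Finite bounds are enough, because rescaling the state and the time makes them as small as desired.

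The fact that an active saturation hides the inner variables is already used, within the estimates, in \cite[Lemma 2]{LCC}. The point added here is that this property passes unchanged to all derivatives and reduces the question to a compact set. The other ingredients are classical. The stability argument is Teel's \cite{Teel}, written as an induction and given in full. Slowing down time is the usual low-gain idea (see \cite{SSS}), and the parameter $\lambda$ of \cite{LCC} plays a similar role. For skew-symmetric systems, we combine the damping argument of Jurdjevic and Quinn \cite{JQ} with the coordinates of the Poincar\'e compactification. Apart from basic facts on differential equations, the only result we quote is LaSalle's invariance principle, and only for the second theorem.

Section \ref{sec:statement} states the two theorems and Section \ref{sec:proofs} proves them. Section \ref{sec:examples} works out the triple integrator and the harmonic oscillator.

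\medskip
\noindent\textbf{Notations.} We write $\ints{m}{k}$ for the set of integers $l$ with $m\le l\le k$, $\norm{\cdot}$ for the Euclidean norm, and $\norm{f}_\infty$ for the supremum of $|f|$. The $j$-th derivative of a function $U$ of time is $U^{(j)}$. The $n\times n$ matrix $J_n$ has ones just above the diagonal and zeros elsewhere, and $e_n:=(0,\dots,0,1)^T\in\R^n$.

\section{Statement of the main results}\label{sec:statement}

\subsection{Problem statement}

Consider a single-input system
\begin{equation}\label{eq:lti}
\dot x=Ax+bu,\qquad x\in\R^n,\quad u\in\R .
\end{equation}
A \emph{trajectory under} a feedback $\nu:\R^n\to\R$ is a solution of $\dot x=Ax+b\nu(x)$, and its \emph{control signal} is $U(t):=\nu(x(t))$. All our feedback laws are continuous and bounded, so trajectories exist for all $t\ge0$. We call $\nu$ \emph{stabilizing} if the origin is globally asymptotically stable for the closed loop, that is, Lyapunov stable and the limit of every trajectory. Uniqueness of trajectories, which is not guaranteed when $\nu$ is merely continuous, is not assumed.

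\begin{defi}[\cite{LCC,LCC2}]
Let $p\in\N$ and $R_0,\dots,R_p>0$. A feedback $\nu$ of class $C^p$ is \emph{$p$-bounded by $(R_j)_{0\le j\le p}$} if the control signal of every trajectory under $\nu$ satisfies $|U^{(j)}(t)|\le R_j$ for all $t\ge0$ and all $j\in\ints0p$.
\end{defi}

\begin{pb}
For given $p$ and $(R_j)_{0\le j\le p}$, find a stabilizing feedback for \eqref{eq:lti} that is $p$-bounded by $(R_j)_{0\le j\le p}$.
\end{pb}

\subsection{Multiple integrators}

The chain of $n$ integrators is the system
\begin{equation}\label{eq:chain}
\dot x=J_nx+e_nu .
\end{equation}

\begin{defi}[\cite{LCC}]
An odd function $\sigma:\R\to\R$ of class $C^p$ belongs to $\scal(p)$ if it is positive on $(0,\infty)$ and there are positive constants $(\sigma^{max},L,S,\alpha)$ such that $\sigma(r)=\alpha r$ on $[0,L]$ and $\sigma(r)=\sigma^{max}$ on $[S,\infty)$.
\end{defi}

Such a function is bounded. It need not be monotone, so $\norm{\sigma}_\infty$ may exceed $\sigma^{max}$. The constants of a saturation $\sigma_i$ are written $(\sigma_i^{max},L_i,S_i,\alpha_i)$.

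\begin{theo}[{\cite[Theorem 1]{LCC}}]\label{th:1}
Let $n\ge1$, $p\in\N$, $R_0,\dots,R_p>0$ and $\sigma_1,\dots,\sigma_n\in\scal(p)$. There are $k_1,\dots,k_n\in\R^n$ and $a_1,\dots,a_n>0$ for which
\begin{equation}\label{eq:nested}
\nu(x)=-a_n\sigma_n\Big(k_n^Tx+a_{n-1}\sigma_{n-1}\big(k_{n-1}^Tx+\dots+a_1\sigma_1(k_1^Tx)\dots\big)\Big)
\end{equation}
is stabilizing for \eqref{eq:chain} and $p$-bounded by $(R_j)_{0\le j\le p}$.
\end{theo}

\begin{remark}
As in \cite[Remark 1]{LCC}, the whole amplitude can be used: our feedback satisfies $\max|\nu|=R_0$, whatever $R_1,\dots,R_p$ are. Its gains are given in \eqref{eq:gains} below.
\end{remark}

\subsection{Harmonic oscillators}

\begin{theo}[{\cite[Theorem 2]{LCC}}]\label{th:2}
Let $A$ be skew-symmetric and $(A,b)$ controllable. Let $p\in\N$, $R_0,\dots,R_p>0$ and $\alpha\ge1/2$. For all small enough $\beta>0$, the feedback
\begin{equation}\label{eq:damping}
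\nu(x)=-\frac{\beta\, b^Tx}{(1+\norm{x}^2)^\alpha}
\end{equation}
is stabilizing for \eqref{eq:lti} and $p$-bounded by $(R_j)_{0\le j\le p}$.
\end{theo}

\section{Proof of the main results}\label{sec:proofs}

\subsection{Multiple integrators}

We call a feedback \eqref{eq:nested} \emph{triangular} if $a_1,\dots,a_n>0$ and the matrix $K$ with rows $k_1^T,\dots,k_n^T$ is upper triangular and invertible. We show in turn that every triangular feedback has bounded derivatives, that these bounds can be rescaled, and that some triangular feedback is stabilizing.

\begin{lem}\label{lem:cube}
Let $\nu$ be a triangular feedback built on $\sigma_1,\dots,\sigma_n\in\scal(p)$. There are constants $C_0,\dots,C_p$ such that every trajectory of \eqref{eq:chain} under $\nu$ satisfies $|U^{(j)}(t)|\le C_j$ for all $t\ge0$ and $j\in\ints0p$.
\end{lem}

\begin{proof}
In the coordinates $y:=Kx$, the feedback and the closed loop read
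\begin{align*}
g_0(y)&:=-a_n\sigma_n\big(y_n+a_{n-1}\sigma_{n-1}(y_{n-1}+\dots+a_1\sigma_1(y_1)\dots)\big),\\
\dot y=F(y)&:=KJ_nK^{-1}y+Ke_n\,g_0(y).
\end{align*}
By the chain rule, $U^{(j)}(t)=g_j(y(t))$, where the functions $g_j\in C^{p-j}$ are defined by
\begin{equation}\label{eq:lie}
g_{j+1}:=\sum_{l=1}^nF_l\,\frac{\partial g_j}{\partial y_l},\qquad j<p .
\end{equation}
Let $M:=\max_i\,(S_i+a_{i-1}\norm{\sigma_{i-1}}_\infty)$, the second term being omitted for $i=1$. Fix $i$, and let $H$ be either of the half-spaces $\{y_i>M\}$ and $\{y_i<-M\}$. We claim that
\begin{equation}\label{eq:claim}
\text{on $H$, each $g_j$ is a function of $y_{i+1},\dots,y_n$ only}
\end{equation}
(a constant, if $i=n$).

On $H$, the argument of $\sigma_i$ stays in $[S_i,\infty)$ or stays in $(-\infty,-S_i]$. The value of $\sigma_i$ is thus constant, and \eqref{eq:claim} holds for $g_0$. Since $KJ_nK^{-1}$ is upper triangular, $F_{i+1},\dots,F_n$ have the same property. Suppose that $g_j$ has it. On $H$, the terms of \eqref{eq:lie} with $l\le i$ vanish, and those with $l>i$ depend only on $y_{i+1},\dots,y_n$. So $g_{j+1}$ has it too, and the claim follows.

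By \eqref{eq:claim} and continuity, $g_j(y)$ does not change when a coordinate $y_i>M$ is replaced by $M$, or a coordinate $y_i<-M$ by $-M$. Treating the coordinates one after the other gives
\[
g_j(\R^n)=g_j\big([-M,M]^n\big).
\]
We may therefore take $C_j:=\max_{[-M,M]^n}|g_j|$.
\end{proof}

\begin{lem}\label{lem:scale}
Let $\nu$ be a triangular feedback and $c,\varepsilon>0$. Set
\[
\nu_{c,\varepsilon}(x):=c\,\nu(Dx/c),\qquad D:=\operatorname{diag}(\varepsilon^n,\dots,\varepsilon^2,\varepsilon).
\]
Then $\nu_{c,\varepsilon}$ is triangular, with the same saturations, and is stabilizing if $\nu$ is. Its control signals are the functions $t\mapsto c\,U(\varepsilon t)$, where $U$ ranges over the control signals of $\nu$.
\end{lem}

\begin{proof}
Passing from $\nu$ to $\nu_{c,\varepsilon}$ replaces $a_n$ by $ca_n$ and $K$ by $KD/c$. Moreover, $\varepsilon D^{-1}J_n=J_nD^{-1}$ and $\varepsilon D^{-1}e_n=e_n$. Hence $x(\cdot)$ is a trajectory under $\nu$ if and only if $t\mapsto cD^{-1}x(\varepsilon t)$ is a trajectory under $\nu_{c,\varepsilon}$. The assertions follow.
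\end{proof}

\begin{lem}[after Teel \cite{Teel}]\label{lem:teel}
For any $\sigma_1,\dots,\sigma_n\in\scal(0)$, some triangular feedback built on them is stabilizing for \eqref{eq:chain}.
\end{lem}

\begin{proof}
We argue by induction on $n$. Put $\sigma:=\sigma_n/\alpha_n$ and $L:=L_n$, so that $\sigma(r)=r$ for $|r|\le L$. By the induction hypothesis and Lemma \ref{lem:scale} (with $\varepsilon=1$ and $c$ small), the chain of length $n-1$ has a stabilizing triangular feedback $\mu$, built on $\sigma_1,\dots,\sigma_{n-1}$, with $|\mu|\le L/3$. Define
\[
w:=(x_1+x_2,\ \dots,\ x_{n-1}+x_n)^T,\qquad \nu(x):=-\sigma\big(x_n-\mu(w)\big).
\]
For $n=1$, the argument below applies with $w$ absent and $\mu=0$; this starts the induction. The feedback $\nu$ has the form \eqref{eq:nested}, and it is triangular because $w_i=x_i+x_{i+1}$. In the coordinates $(w,x_n)$, the closed loop is
\[
\dot w=J_{n-1}w+e_{n-1}\big(x_n+\nu(x)\big),\qquad \dot x_n=\nu(x).
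\]

If $|x_n|\ge2L/3$, then $x_n-\mu(w)$ has the sign of $x_n$ and modulus at least $L/3$. So $|x_n|$ decreases at a rate at least $\inf_{r\ge L/3}\sigma(r)>0$. Every trajectory therefore reaches the strip $\{|x_n|\le 2L/3\}$ at some finite time $T$ and never leaves it. In the strip, $|x_n-\mu(w)|\le L$. Thus $\nu(x)=-x_n+\mu(w)$, and
\[
\dot w=J_{n-1}w+e_{n-1}\mu(w),\qquad \dot x_n=-x_n+\mu(w).
\]
The first equation is the closed loop of the shorter chain, so $w(t)\to0$. The second gives
\[
x_n(t)=e^{T-t}x_n(T)+\int_T^te^{\tau-t}\mu(w(\tau))\,d\tau,\qquad t\ge T.
\]
As $\mu$ is continuous and $\mu(0)=0$, we get $x_n(t)\to0$. Finally, if $x(0)$ is small, then $T=0$ and $w$ stays small because $\mu$ is stabilizing. So does $x_n$, since $|x_n(t)|\le|x_n(0)|+\sup_{\tau\ge0}|\mu(w(\tau))|$. Hence the origin is stable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:1}]
Since $\scal(p)\subset\scal(0)$, Lemma \ref{lem:teel} gives a stabilizing triangular feedback $\nu$ built on $\sigma_1,\dots,\sigma_n$. Let $C_0=\max|\nu|>0$ and $C_1,\dots,C_p$ be its constants from Lemma \ref{lem:cube}. By Lemma \ref{lem:scale}, $\nu_{c,\varepsilon}$ is a stabilizing feedback of the form \eqref{eq:nested}, hence of class $C^p$, and the $j$-th derivatives of its control signals are bounded by $c\,\varepsilon^jC_j$. Take $c:=R_0/C_0$, and then $\varepsilon$ so small that $c\,\varepsilon^jC_j\le R_j$ for all $j\in\ints1p$.
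\end{proof}

\begin{remark}
Choose $\norm{\mu}_\infty=L/3$ at each step of Lemma \ref{lem:teel}. The successive scale factors are then $c_i=\alpha_iL_{i+1}/(3\norm{\sigma_i}_\infty)$ for $i<n$, and the final one is $c_n=\alpha_nR_0/\norm{\sigma_n}_\infty$. Unrolling the induction gives
\begin{equation}\label{eq:gains}
a_i=\frac{c_i}{\alpha_i},\qquad
k_i^Tx=\frac{1}{c_i\cdots c_n}\sum_{l=0}^{n-i}\binom{n-i}{l}\varepsilon^{l+1}x_{n-l}.
\end{equation}
Only $\varepsilon$ depends on $R_1,\dots,R_p$.
\end{remark}

\begin{remark}
The constants $C_j$ in the proof of Lemma \ref{lem:cube} are optimal, because every point of the cube is an initial condition. That proof does not use stability. It also applies, on the interval of existence of each trajectory, to the feedback $u=g_0(y)$ for any system $\dot y_l=f_l(y_l,\dots,y_n,u)$, $l\in\ints1n$, with $f_l$ of class $C^p$.
\end{remark}

\subsection{Skew-symmetric systems with scalar input}

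We use LaSalle's invariance principle in the following form \cite[Corollary 4.2]{Khalil}. Let $f$ be locally Lipschitz with $f(0)=0$. Let $V$ be $C^1$, positive definite and radially unbounded, with $\dot V\le0$ along $\dot x=f(x)$. If only the zero solution remains in $\{\dot V=0\}$, then the origin is globally asymptotically stable.

\begin{proof}[Proof of Theorem \ref{th:2}]
Since $x^TAx=0$, the function $V:=\norm{x}^2$ satisfies
\[
\dot V=2\,b^Tx\,U=-\frac{2\beta\,(b^Tx)^2}{(1+\norm{x}^2)^\alpha}\le0 .
\]
A trajectory that remains in $\{\dot V=0\}$ has $U\equiv0$, so $b^Te^{tA}x(0)\equiv0$. Then $x(0)$ is orthogonal to all the vectors $(A^T)^kb=(-1)^kA^kb$, and $x(0)=0$ by controllability. Thus \eqref{eq:damping} is stabilizing for every $\beta>0$.

To bound the derivatives, let $\beta\in(0,1]$ and set
\[
\rho:=(1+\norm{x}^2)^{-1/2},\qquad \xi:=\rho x,\qquad s:=\rho^{2\alpha-1}.
\]
Because $\alpha\ge1/2$, the vector $z:=(\xi,\rho,s,\beta)$ stays in the cube $[-1,1]^{n+3}$. We have $U=-\beta s\,b^T\xi$ and, with $q:=\rho\,U\,b^T\xi$,
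\begin{equation}\label{eq:poly}
\dot\xi=A\xi+\rho\,Ub-q\xi,\qquad \dot\rho=-q\rho,\qquad \dot s=-(2\alpha-1)qs,\qquad\dot\beta=0 .
\end{equation}
This is a system $\dot z=\Phi(z)$ in which $\Phi$ is a polynomial map depending only on $A$, $b$ and $\alpha$. Hence $U^{(j)}=\beta P_j(z)$ for the polynomials $P_0:=-s\,b^T\xi$ and $P_{j+1}:=\nabla P_j\cdot\Phi$. It suffices to take $\beta$ so small that $\beta\max_{[-1,1]^{n+3}}|P_j|\le R_j$ for all $j\in\ints0p$.
\end{proof}

\section{Examples}\label{sec:examples}

We return to the two examples of \cite{LCC}.

\subsection{The triple integrator}

Let $n=3$, $p=2$ and $(R_0,R_1,R_2)=(2,20,18)$. Take all three saturations equal to a nondecreasing $\sigma\in\scal(2)$ with constants $(2,1,2,1)$. Then $c_1=c_2=1/6$ and $c_3=1$, and \eqref{eq:gains} gives
\[
\nu(x)=-\sigma\Big(\varepsilon x_3+\tfrac16\sigma\Big(6(\varepsilon^2x_2+\varepsilon x_3)+\tfrac16\sigma\big(36(\varepsilon^3x_1+2\varepsilon^2x_2+\varepsilon x_3)\big)\Big)\Big).
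\]
This law is stabilizing and has amplitude $2$ for every $\varepsilon>0$. For $\varepsilon=1$, the data of Lemma \ref{lem:cube} are $M=7/3$,
\[
g_0=-\sigma\big(y_3+\tfrac16\sigma(y_2+\tfrac16\sigma(y_1))\big),\qquad
F=\big(6y_2+36(y_3+g_0),\ 6(y_3+g_0),\ g_0\big)^T.
\]
Let $C_1$ and $C_2$ be the maxima of $|g_1|$ and $|g_2|$ on $[-7/3,7/3]^3$. The law is $2$-bounded by $(2,20,18)$ if and only if $\varepsilon C_1\le20$ and $\varepsilon^2C_2\le18$.

\subsection{The harmonic oscillator}

Take $\dot x_1=5x_2$, $\dot x_2=-5x_1+u$, with $\alpha=1/2$, $p=1$ and $(R_0,R_1)=(2,2)$. Here $s=1$ and $U=-\beta\xi_2$, so \eqref{eq:poly} gives
\[
\dot U=5\beta\xi_1+\beta^2\rho\,\xi_2(1-\xi_2^2).
\]
From $\xi_1^2+\xi_2^2+\rho^2=1$ we get $|\rho\,\xi_2|\le(1-\xi_1^2)/2\le1-|\xi_1|$. For $\beta\le1$, it follows that $|U|\le\beta$ and $|\dot U|\le5\beta$. For every $\beta$, the value $5\beta$ is approached when $x_2=0$ and $x_1\to\infty$. The largest admissible gain is therefore $\beta=2/5$.

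\end{document}
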